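\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\pleq}{\preccurlyeq}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of Optimal Spectral Partitioning for Circulant Graphs with Arithmetic Progression Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Marcus--Spielman--Srivastava theorem splits a graph whose edges have small effective resistance into two subgraphs, each spectrally close to half of the graph. Gavva and Zhang considered circulant graphs with generators $\pm a_1,\ldots,\pm a_k$, where $a_1,\ldots,a_k$ is an arithmetic progression of distinct nonzero residues. They showed that the generators themselves can be split efficiently, with the optimal relative error $O(1/\sqrt k)$. Their algorithm is randomized and relies on partial coloring.

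We give a short, self-contained proof of this theorem with an explicit partition. The partition comes from the Rudin--Shapiro recursion started at the pattern $+,-,-,+$, and is computed deterministically in $O(k)$ arithmetic operations. The analysis uses the triangle inequality, Cauchy--Schwarz and the parallelogram law.

We also give short proofs of their lower bound for rapidly growing generators and of their extension to Cartesian and tensor products.
\end{abstract}

\section{Introduction}

The solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava has the following consequence for graphs.

\begin{theorem}[\cite{MSS15}]\label{thm:mss}
If every edge of an undirected graph $G$ has effective resistance at most $\alpha$, then the edges can be divided between two spanning subgraphs $G_1,G_2$ whose Laplacians satisfy
\begin{equation}\label{eq:error}
\left(\tfrac12-\epsilon\right)L_G\pleq L_{G_i}\pleq\left(\tfrac12+\epsilon\right)L_G,\qquad i=1,2,
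\end{equation}
with $\epsilon=O(\sqrt\alpha)$.
\end{theorem}

We say that a partition satisfying \eqref{eq:error} has \emph{error at most $\epsilon$}. Gavva and Zhang \cite{GZ25} studied such partitions for the circulant graph $X(\Z_n,C)$, which has vertex set $\Z_n$ and joins two vertices when their difference lies in $C$. They partition the generating set $C$ into two symmetric subsets, so that both subgraphs are again circulant. Their main theorem achieves error $O(1/\sqrt k)$, in time polynomial in $k$, when the generators come from a $k$-term arithmetic progression. This order is the best possible \cite[Fact 2.2]{GZ25}. It does not follow from Theorem~\ref{thm:mss}, which may separate edges that belong to the same generator.

\subsection{Our Results}

We prove the main theorem of Gavva and Zhang \cite[Theorem 1.2]{GZ25} by writing the partition down.

\begin{theorem}\label{thm:main}
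Let $a_1,\ldots,a_k$ be an arithmetic progression whose terms are nonzero and distinct modulo $n$, and let $C=\{\pm a_1,\ldots,\pm a_k\}\subseteq\Z_n$. A deterministic algorithm using $O(k)$ arithmetic operations partitions $C$ into symmetric subsets $C_1\cup C_2$ such that
\[
\left(\tfrac12-O(1/\sqrt k)\right)L_{X(\Z_n,C)}\pleq L_{X(\Z_n,C_i)}\pleq\left(\tfrac12+O(1/\sqrt k)\right)L_{X(\Z_n,C)}
\]
for $i=1,2$. If $|C|=2k$, the error is at most $360/\sqrt k$, and the part that receives $\pm a_s$ depends only on $s$ and $k$.
\end{theorem}

Distinctness is implicit in \cite{GZ25}, whose eigenvalue formula treats the $\pm a_s$ as $2k$ separate generators. If generators are counted with multiplicity, our proof gives $360/\sqrt k$ with no distinctness assumption. If $C$ is a set, then $k$ has to count distinct terms, as a constant progression shows. A progression with repetitions can be cut off after its first period without changing $C$, so this loses nothing.

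The other two results of \cite{GZ25} also have short proofs. The first concerns generators that grow quickly.

\begin{theorem}\label{thm:lower}
Let $a_1,\ldots,a_k$ be positive integers with $a_{s+1}\ge5a_s$ for $s<k$, let $n\ge5a_k$, and let $C=\{\pm a_1,\ldots,\pm a_k\}\subseteq \Z_n$. Every edge of $X(\Z_n,C)$ has effective resistance at most $3/k$, but no partition of $C$ into two symmetric subsets has error at most $1/3$.
\end{theorem}

This implies \cite[Theorem 1.3]{GZ25}, which assumes that $k$ and $n$ are large and that $a_s>4(a_1+\cdots+a_{s-1})\log k$, and rules out error $c\sqrt{\alpha\log k}$. Indeed, that growth condition implies ours for large $k$, and $\alpha\le3/k$ makes $\sqrt{\alpha\log k}$ tend to zero. The second result, on Cartesian and tensor products, is Theorem~\ref{thm:product} below.

\subsection{Our Approaches}

As in \cite{GZ25}, we diagonalize all the Laplacians at once. At a fixed eigenvector, the pair $\pm a_s$ contributes $u_s^2$ to the eigenvalue, where $u_s=|1-wz^s|$ and $w,z$ lie on the unit circle. We need signs $x_s$, independent of $w$ and $z$, that make $|\sum x_su_s^2|/\sum u_s^2$ small. The difficulty is that the denominator can be arbitrarily close to zero.

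Gavva and Zhang distinguish two ranges of $z$. Far from $1$, they estimate the denominator by trigonometric sums and discretize with Bernstein's inequality. Near $1$, they use Taylor expansions and control $O(\log k)$ moments of the signs. They then satisfy all the resulting constraints by iterating the partial coloring algorithm of Lovett and Meka \cite{LM15}.

We instead compare both sums with the largest term $M^2=\max_su_s^2$, uniformly in $w$ and $z$.

\paragraph*{The denominator is $\Omega(kM^2)$.}
We have $a_t=2a_{t+j}-a_{t+2j}$ for every $j$. By the triangle inequality, one large term therefore forces many others to be large.

\paragraph*{The numerator is $O(\sqrt kM^2)$.}
We sign blocks of generators by the coefficients of a Rudin--Shapiro polynomial in $z^4$ multiplied by $(1-z)(1-z^2)$. The first factor has size $O(\sqrt k)$. The second removes the constant part of $u_s^2$, and has size at most $4M^2$ by the triangle inequality.

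\subsection{Related Works}

\paragraph*{Algorithms for Kadison--Singer.}
Deterministic polynomial-time algorithms for Theorem~\ref{thm:mss} are now known \cite{EJ26,JSS26}, and a simpler one is presented in \cite{Ban26}. They do not preserve the circulant structure. The higher-rank versions in \cite{Kat26,Ban26} can keep the edges of a generator together, but they lose a factor $\sqrt{\log(2r)}$ for matrices of rank $r$. Here $r$ can be $n-1$, and their running time depends on $n$, so these statements do not give Theorem~\ref{thm:main}.

\paragraph*{Cayley sparsifiers.}
Every Cayley graph on a finite abelian group $\G$ has an $\epsilon$-spectral sparsifier with $O(\epsilon^{-2}\log|\G|)$ generators \cite{BKMT26}. That result allows reweighting, which a partition does not.

\paragraph*{Sources of the ingredients.}
The recursion we use and its analysis by the parallelogram law are due to Golay, Shapiro and Rudin \cite{Gol51,Sha51,Rud59}; summing over binary digits to handle all lengths is also classical. These polynomials are mentioned as background in \cite{GZ25}, but are not used there. Recursions of this type with other seeds appear in \cite{BM00}. Our seed is the beginning of the Prouhet--Thue--Morse sequence, which was combined with Golay pairs to create spectral nulls in \cite{PCMH07}. It makes two moments of the signs vanish, and so plays the role of the moment constraints in \cite{GZ25}. Lemma~\ref{lem:den} is an instance of the path comparison method \cite{DS93}. The choice of frequency in Section~\ref{sec:lower} is the classical interpolation argument for lacunary sequences; see \cite{GH13}. What we add is the observation that these tools, measured against the single quantity $M$, give the relative error bound directly.

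\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} recalls the eigenvalue formula. Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}. Sections~\ref{sec:lower} and~\ref{sec:product} treat the lower bound and products.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$, and $A\pleq B$ if $B-A$ is positive semidefinite. Let $\G$ be a finite abelian group, and let $C\subseteq\G\setminus\{0\}$ be \emph{symmetric}, meaning $C=-C$. The Cayley graph $X(\G,C)$ joins $v$ to $v+g$ for all $v\in\G$ and $g\in C$. Its Laplacian acts by $(Lf)(v)=\sum_{g\in C}(f(v)-f(v+g))$. The characters of $\G$, that is, the homomorphisms from $\G$ to the unit circle, form an orthogonal basis of $\mathbb{C}^{\G}$. Applying $L$ to a character gives the following standard fact.

\begin{fact}\label{fac:eig}
Each character $\chi$ is an eigenvector of the Laplacian of $X(\G,C)$, with eigenvalue
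\[
\lambda_\chi(C)=\sum_{g\in C}\bigl(1-\re\chi(g)\bigr)=\frac12\sum_{g\in C}|1-\chi(g)|^2 .
\]
Hence a partition into symmetric subsets $C_1\cup C_2$ has error at most $\epsilon$ if and only if $|\lambda_\chi(C_1)-\lambda_\chi(C_2)|\le2\epsilon\lambda_\chi(C)$ for every $\chi$.
\end{fact}

\section{An Explicit Partition for Generators in Arithmetic Progression}\label{sec:main}

Theorem~\ref{thm:main} reduces to a statement about points on the unit circle.

\begin{theorem}\label{thm:scalar}
For every $k\ge1$, one can compute in $O(k)$ operations signs $x_1,\ldots,x_k\in\{\pm1\}$ such that, whenever $|w|=|z|=1$,
\[
\left|\sum_{s=1}^kx_s|1-wz^s|^2\right|\le\frac{720}{\sqrt k}\sum_{s=1}^k|1-wz^s|^2 .
\]
\end{theorem}

Fix $w$ and $z$ on the unit circle, and put
\[
u_s=|1-wz^s|,\qquad M=\max_{s\in[k]}u_s .
\]

\subsection{Bounding the Denominator}

\begin{lemma}\label{lem:den}
$\sum_{s=1}^ku_s^2\ge kM^2/36$.
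\end{lemma}

\begin{proof}
Let $u_t=M$. Reversing the progression if necessary, assume $t\le(k+1)/2$. There are at least $k/4$ integers $j$ with $0\le j\le(k-1)/4$, and each has $t+2j\le k$. On the unit circle, $|1-\xi\zeta|\le|1-\xi|+|1-\zeta|$ and $|1-\bar\xi|=|1-\xi|$. Since $wz^t=(wz^{t+j})^2\,\overline{wz^{t+2j}}$, these facts and Cauchy--Schwarz give
\[
M^2\le(2u_{t+j}+u_{t+2j})^2\le6u_{t+j}^2+3u_{t+2j}^2 .
\]
Summing over $j$ yields $kM^2/4\le9\sum_su_s^2$.
\end{proof}

\subsection{Constructing Signs}

Let $P_0=1$, $P_1=1+z$ and
\[
P_2=Q_2=1-z-z^2+z^3=(1-z)(1-z^2).
\]
For $j\ge2$, let
\[
P_{j+1}=P_j+z^{2^j}Q_j,\qquad Q_{j+1}=P_j-z^{2^j}Q_j .
\]
Each $P_j$ has $2^j$ coefficients, all equal to $\pm1$. On the unit circle, the parallelogram law shows that $|P_j|^2+|Q_j|^2$ doubles at each step. Therefore
\begin{equation}\label{eq:rs}
|P_j(z)|\le2^{(j-1)/2}\,|1-z|\,|1-z^2|\qquad(j\ge2,\ |z|=1).
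\end{equation}
In particular, $P_j(1)=0$ for $j\ge2$.

\paragraph*{The signs.}
Write $k$ as a sum of distinct powers of two, and cut $[k]$ into consecutive blocks of these lengths. On the block of length $2^j$, let the $x_s$ be the coefficients of $P_j$, in order. This takes $O(k)$ operations.

\begin{lemma}\label{lem:num}
$\left|\sum_{s=1}^kx_su_s^2\right|\le20\sqrt k\,M^2$.
\end{lemma}

\begin{proof}
We claim that a block $B=\{t,\ldots,t+2^j-1\}$ contributes at most $4\sqrt2\cdot2^{j/2}M^2$ in absolute value. This is clear for $j\le1$, since there are at most two terms. For $j\ge2$, the identity $u_s^2=2-2\re(wz^s)$ gives
\[
\sum_{s\in B}x_su_s^2=2P_j(1)-2\re\bigl(wz^tP_j(z)\bigr)=-2\re\bigl(wz^tP_j(z)\bigr).
\]
For $r=1,2$, we have
\begin{equation}\label{eq:step}
|1-z^r|=|wz^t-wz^{t+r}|\le u_t+u_{t+r}\le2M .
\end{equation}
The claim now follows from \eqref{eq:rs}. The block lengths are distinct powers of two not exceeding $k$, so
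\begin{equation}\label{eq:geom}
\sum_B\sqrt{|B|}\le\sqrt k\,\bigl(1+2^{-1/2}+2^{-1}+\cdots\bigr)=(2+\sqrt2)\sqrt k .
\end{equation}
Finally, $4\sqrt2\,(2+\sqrt2)<20$.
\end{proof}

Lemmas~\ref{lem:den} and~\ref{lem:num} together prove Theorem~\ref{thm:scalar}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $a_s=a+sb$. For a character $\chi$ of $\Z_n$, take $w=\chi(a)$ and $z=\chi(b)$, so that $u_s=|1-\chi(\pm a_s)|$.

Suppose that $|C|=2k$, or that generators are counted with multiplicity. Put $\pm a_s$ in $C_1$ if $x_s=1$, and in $C_2$ otherwise. Then
\[
\lambda_\chi(C_1)-\lambda_\chi(C_2)=\sum_sx_su_s^2,\qquad\lambda_\chi(C)=\sum_su_s^2 .
\]
By Theorem~\ref{thm:scalar} and Fact~\ref{fac:eig}, the error is at most $360/\sqrt k$.

It remains to allow the progression to overlap its negative when $C$ is a set. Discard each index $s$ for which $a_s=-a_t$ in $\Z_n$ for some $t\le s$. The remaining pairs $\{\pm a_s\}$ are disjoint two-element sets, and they cover $C$ except possibly for the element $n/2$. Since the $a_s$ are distinct, $b$ has order at least $k$. So at most two integers $c\in[2,2k]$ satisfy $2a+cb=0$ in $\Z_n$, and the discarded indices are those with $c/2\le s<c$ for such a $c$. The remaining indices thus form at most three intervals, which can be found in $O(k)$ operations. Sign each interval as a progression of its own, and put $n/2$, if it lies in $C$, in either part. The two lemmas give
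\[
|\lambda_\chi(C_1)-\lambda_\chi(C_2)|\le(60\sqrt k+1)M^2,\qquad
\lambda_\chi(C)\ge\frac12\sum_{s=1}^ku_s^2\ge\frac{kM^2}{72}.
\]
So the error is again $O(1/\sqrt k)$.
\end{proof}

\section{A Lower Bound for Rapidly Growing Generators}\label{sec:lower}

We first find a character that separates the two parts, and then bound the effective resistances.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The $2k$ elements $\pm a_s$ are distinct, because $a_k\le n/5$. Take a partition, labeled so that $C_1$ contains at least half of the pairs. Let $\delta_s=1/2$ if $a_s\in C_1$ and $\delta_s=0$ otherwise, and set $a_{k+1}=n$ and $\delta_{k+1}=0$. The real solutions of $a_sy\equiv\delta_s\pmod1$ are spaced $1/a_s$ apart. We can therefore choose successive solutions $y_1,\ldots,y_{k+1}$ with $|y_{s+1}-y_s|\le1/(2a_{s+1})$.

Let $y=y_{k+1}$. Since $ny$ is an integer, $\chi(g)=e^{2\pi\mathrm{i}gy}$ is a character of $\Z_n$. For $s\in[k]$,
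\[
|a_sy-a_sy_s|\le\tfrac12\bigl(5^{-1}+5^{-2}+\cdots\bigr)=\tfrac18 .
\]
So $|1-\chi(a_s)|^2$ is at least $2+\sqrt2$ for $a_s\in C_1$, and at most $2-\sqrt2$ for $a_s\in C_2$. Hence
\[
\lambda_\chi(C_1)\ge(2+\sqrt2)k/2>5(2-\sqrt2)k/2\ge5\lambda_\chi(C_2).
\]
Thus $\lambda_\chi(C_2)<\lambda_\chi(C)/6$, which violates \eqref{eq:error} with $\epsilon=1/3$.

For the resistances, it suffices by translation to consider an edge $\{0,a_s\}$. Its endpoints are joined by the edge itself and by the paths $0,\ a_t,\ a_t+a_s,\ a_s$ for $t\ne s$. All their vertices lie in $[0,n)$, and the growth condition prevents any generator $a_r$ from being a sum of two others. So these $k$ paths are internally disjoint. Sending flow $1/k$ along each gives a unit flow of energy at most $3/k$. The effective resistance is the least energy of a unit flow, so it is at most $3/k$.
\end{proof}

\section{Generalizations to Products}\label{sec:product}

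For $h\in[d]$, let $A_h\subseteq\Z_{n_h}\setminus\{0\}$ be a $k_h$-term arithmetic progression such that $S_h=A_h\cup(-A_h)$ has $2k_h$ elements. The Cartesian and tensor products of the graphs $X(\Z_{n_h},S_h)$ are Cayley graphs on $\Z_{n_1}\times\cdots\times\Z_{n_d}$. The generators of the first are the copies of the sets $S_h$ on the coordinate axes. Those of the second are the elements of $S_1\times\cdots\times S_d$. The case $n_h=n$, $A_h=[k_h]$ of the next theorem gives \cite[Theorem 5.1]{GZ25}.

\begin{theorem}\label{thm:product}
Under these assumptions, the generators can be partitioned into two symmetric subsets, deterministically and in a number of arithmetic operations polynomial in the number of generators, with error at most
\begin{enumerate}
\item $360/\sqrt{\min_hk_h}$ for the Cartesian product;
\item $360^d/\sqrt K$ for the tensor product, where $K=k_1\cdots k_d$.
\end{enumerate}
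\end{theorem}

\begin{proof}
The inequality in Fact~\ref{fac:eig} can be added over disjoint symmetric sets of generators, so such sets may be partitioned separately. Applying Theorem~\ref{thm:scalar} on each axis proves the first part.

The generating set of the tensor product is a disjoint union of $2^{d-1}$ sets $A\cup(-A)$, where $A=A_1\times\sigma_2A_2\times\cdots\times\sigma_dA_d$ and $\sigma_h\in\{\pm1\}$. Fix one such $A$ and a character. Index the elements of $A$ by $s\in[k_1]\times\cdots\times[k_d]$. The corresponding pair of generators contributes $u_s^2$ to the eigenvalue, where $u_s=|1-wz_1^{s_1}\cdots z_d^{s_d}|$ and $w,z_1,\ldots,z_d$ lie on the unit circle. Let $M=\max_su_s$. Applying Lemma~\ref{lem:den} in each coordinate in turn gives $\sum_su_s^2\ge KM^2/36^d$.

As in \cite{GZ25}, let $x_s$ be the product of the one-dimensional signs of $s_1,\ldots,s_d$. The one-dimensional blocks cut the index set into boxes. We claim that a box with side lengths $2^{j_1},\ldots,2^{j_d}$ and $V$ elements contributes at most $2(2\sqrt2)^d\sqrt V M^2$ to $|\sum_sx_su_s^2|$. If every $j_h\le1$, this follows from $V\le2^d$. Otherwise some $j_g\ge2$. Then $P_{j_g}(1)=0$, so the contribution is at most $2\prod_h|P_{j_h}(z_h)|$. By \eqref{eq:rs} and \eqref{eq:step}, the factor with $h=g$ is at most $2\sqrt2\cdot2^{j_g/2}M^2$. Every other factor is at most $2\sqrt2\cdot2^{j_h/2}$, by \eqref{eq:rs} if $j_h\ge2$ and trivially otherwise. This proves the claim.

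By \eqref{eq:geom}, the sum of $\sqrt V$ over the boxes is at most $(2+\sqrt2)^d\sqrt K$. Since $2\sqrt2\,(2+\sqrt2)<10$,
\[
\left|\sum_sx_su_s^2\right|\le2\cdot10^d\sqrt K\,M^2\le\frac{2\cdot360^d}{\sqrt K}\sum_su_s^2 .
\]
Fact~\ref{fac:eig} completes the proof.
\end{proof}

\end{document}
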